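# Nonexpansive Flows with Polygonal Trajectories are Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a flow on a closed convex subset of a real Hilbert space under which the distance between two trajectories never increases. Suppose that every trajectory that has an initial velocity keeps that velocity for some positive time. We prove that the flow is then the negative subgradient flow of a convex function. Sharifnassab, Tsitsiklis, and Golestani obtained this conclusion for well-formed nonexpansive systems in $\mathbb R^n$ with finitely many drift vectors, and we recover their result. Our theorem requires no partition of the state space, places no restriction on the set of drifts, and allows corners to accumulate in finite time. In $\mathbb R^3$ it becomes false if "every trajectory" is replaced by "almost every trajectory."

## 1. Introduction

This paper concerns *nonexpansive* systems, in which trajectories never move apart. We ask when such a system must be *conservative*, that is, of the form $\dot x\in-\partial\Phi(x)$ with $\Phi$ convex. A rotation of the plane shows that some hypothesis is needed. Sharifnassab, Tsitsiklis, and Golestani [13], motivated by fluid models of scheduling policies, showed that a well-formed nonexpansive system in $\mathbb R^n$ is conservative if it is driven by finitely many drift vectors. In their systems, the velocity is a piecewise constant function of the *state*.

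We show that it suffices for the velocity to be a piecewise constant function of *time*, along each trajectory separately. In fact, we only assume that each trajectory with an initial velocity keeps it for a while. There need not be any open region of constant drift, and the drifts may fill a sphere. The state space may be any closed convex subset of a Hilbert space.

Apart from [13], the closest results come from mechanism design. Saks and Yu [12] proved that a monotone map with finite range on a convex domain is cyclically monotone, which is the static counterpart of the theorem in [13]. Other proofs and extensions, including results on nonconvex domains, appear in [1, 2, 6, 8]. In the opposite direction, Burger et al. [5] show that subgradient flows of polyhedral seminorms are piecewise linear in time.

The finite-range theorem has a local explanation: the field is curl-free near every point. No such explanation is available for our result. A nonexpansive flow can satisfy our hypothesis throughout an open half-space and still have nonzero curl there (Example 2.6). We prove instead an analogue of Kelvin's circulation theorem: the circulation around a loop does not change as the loop is carried by the flow. We then show that the circulation tends to zero as time tends to infinity. Most of the work lies in crossing the corners of the trajectories, about which nothing is assumed.

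Section 2 states the theorem and gives examples. Section 3 contains the proof, with the lemmas established in the appendices. Section 4 discusses the hypotheses and some open problems.

## 2. Definitions and Main Result

### 2.1. Definitions

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed, and convex. We write $B_\rho$ for the closed ball of radius $\rho$ about the origin.

**Definition 2.1 (Nonexpansive Flows).** A *nonexpansive flow* is a family of maps $S_t:C\to C$, $t\ge0$, such that $S_0$ is the identity, $S_{t+u}=S_tS_u$, each trajectory $t\mapsto S_tx$ is continuous, and $\|S_tx-S_ty\|\le\|x-y\|$ for all $x,y,t$.

Let $v_h(x)=(S_hx-x)/h$. Let $D$ be the set of points at which the *velocity* $v(x)=\lim_{h\downarrow0}v_h(x)$ exists, and let $\sigma(x)=\|v(x)\|$ be the *speed*. We use the following classical facts.

* **(F1)** There is a unique maximal monotone operator $A$, with domain $D$ dense in $C$, such that for $x\in D$ the trajectory $S_tx$ is the unique Lipschitz solution of $\dot x\in-Ax$ starting at $x$. The vector $-v(x)$ is the element of least norm of $Ax$. See [7] and [4, Theorems 3.1 and 4.1].
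* **(F2)** The set $D$ is invariant. Along a trajectory in $D$, the velocity is right-continuous and the speed is nonincreasing [4, Theorem 3.1].
* **(F3)** For $\lambda>0$, the resolvent $J_\lambda=(I+\lambda A)^{-1}$ is a monotone nonexpansive map from $H$ to $D$. The operator $A$ has convex values, and the closure of its range is convex. If $x_k\to x$, $p_k\in Ax_k$, and $p_k\to p$ weakly, then $p\in Ax$ [4, Chapter II].

We call $A$ the *generator*. By (F3), each set $\{x\in D:\sigma(x)\le L\}$ is closed in $H$. Monotonicity of $A$ gives

$$\langle v(x)-v(y),\,x-y\rangle\le0,\qquad x,y\in D. \tag{2.1}$$

**Definition 2.2 (Polygonal Flows).** A point $x\in D$ is *straight for time $\tau$* if $S_tx=x+tv(x)$ for $0\le t\le\tau$. The flow is *polygonal* if every $x\in D$ is straight for some time $\tau(x)>0$.

No lower bound on $\tau(x)$ is required, even locally. A trajectory may therefore have infinitely many corners in a bounded time interval.

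**Definition 2.3 (Conservative Flows).** The flow is *conservative* if $A=\partial\Phi$ for a proper lower semicontinuous convex function $\Phi:H\to(-\infty,\infty]$.

### 2.2. Main Result

**Theorem 2.4.** *Consider a nonexpansive flow on a closed convex subset of a real Hilbert space.*

*a) If the flow is polygonal, then it is conservative.*

*b) A conservative flow with potential $\Phi$ is polygonal if and only if, for every $x\in D$, there is some $\tau>0$ with $\Phi(x+\tau v(x))=\Phi(x)-\tau\sigma(x)^2$.*

The two parts together describe all nonexpansive polygonal flows. Part (b) is elementary, and Part (a) is the substance.

In [13], a set-valued map $F$ on $\mathbb R^n$ is called *well-formed* if it is upper semicontinuous, has closed convex values, and grows at most linearly. It is *finite-partition* if there are vectors $\mu_1,\dots,\mu_m$ such that every $F(x)$ contains one of them. The next corollary is the principal assertion of the main theorem of [13].

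**Corollary 2.5.** *Let $\dot x\in F(x)$ be a well-formed nonexpansive finite-partition system. Then its flow is polygonal and is generated by $\partial\Phi$, where $\Phi$ is a maximum of finitely many affine functions. Moreover, $-\partial\Phi(x)\subseteq F(x)$ for all $x$.*

Many polygonal flows are not of this kind.

* Let $\Phi$ be the distance to a closed convex set. Each point travels at unit speed to its projection and stops. If the set is a ball, every unit vector is a drift.
* Let $\Phi$ be a permutation-invariant, finite, polyhedral convex function of the eigenvalues of a symmetric matrix, such as the largest eigenvalue. By the subdifferential formula in [9], the eigenvectors stay fixed while the eigenvalues follow a polyhedral flow.
* Let $\Phi$ be an even convex function on $\mathbb R$ with slope $1+2^{k}$ on $[2^k,2^{k+1}]$, for $k\in\mathbb Z$. Every nonconstant trajectory changes velocity infinitely often in finite time.

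The following example shows that the hypothesis cannot be waived on a set of measure zero.

**Example 2.6.** In $\mathbb R^3$, let $N(p)$ be the normal cone of $B_1$ at $p$. The operator $p\mapsto e_3\times p+N(p)$ is maximal monotone and has bounded domain, so it is surjective [4, Chapter II]. Its inverse $A$ generates a nonexpansive flow on $\mathbb R^3$.

Let $P=B_1\cap\{x_3=0\}$. If $x\notin P$, then $x=e_3\times p+\tau p$ with $\|p\|=1$ and $\tau>0$. Hence $p\in A(x-tp)$ for $0\le t\le\tau$, and $x$ is straight for time $\tau$. If $x\in P$, then $-e_3\times x\in Ax$, so the disc $P$ rotates rigidly. The flow has nonconstant periodic trajectories and is not conservative.

Now let $p$ run around a horizontal circle of radius $\rho\in(0,1)$ on the upper unit hemisphere. The loop $x=e_3\times p+p$ lies in the half-space $\{x_3>0\}$, where every point is straight for a positive time. Nevertheless,

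$$\oint\langle v,dx\rangle=-\oint\langle p,e_3\times dp\rangle=\pm2\pi\rho^2\ne0 .$$

## 3. Proof of Theorem 2.4

In Sections 3.1–3.3 the flow is nonexpansive and polygonal. We first define a closed set $K$ of points near which circulation may fail to be conserved. We then show that $K$ is empty, by a Baire category argument in the style of the Looman–Menchoff theorem. Finally, we construct the potential. The letter $c$ denotes absolute constants that may change from line to line.

### 3.1. Sheets and circulation

Let $Y=\{x\in D:\sigma(x)\le1\}$, a closed invariant set. Other bounds on the speed will be handled by rescaling time. All curves below are Lipschitz.

A curve $\gamma$ in $Y$ generates a *sheet* $X(s,t)=S_t\gamma(s)$, which is a Lipschitz map. Put $V=v\circ X$. This function is measurable, being a pointwise limit of continuous functions. For a rectangle $R=[s_1,s_2]\times[t_1,t_2]$, define the *circulation*

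$$\Gamma(R)=\oint_{\partial R}\langle V,dX\rangle .$$

Here $dX=\partial_sX\,ds$ on the horizontal sides and $dX=V\,dt$ on the vertical sides. The circulation is additive under subdivision. It does not change if $V$ is replaced by $V-w$ in the first slot, for a constant vector $w$.

The circulation is also right-continuous in $t_1$ and $t_2$. Indeed, as $t\downarrow t_0$, we have $V(\cdot,t)\to V(\cdot,t_0)$ in $L^2$ by (F2), while $\partial_sX(\cdot,t)\to\partial_sX(\cdot,t_0)$ weakly in $L^2$.

**Definition 3.1 (Regular Points).** A point of $Y$ is *regular* if it has an open neighbourhood $U$ such that $\Gamma(R)=0$ for every sheet $X$ and every rectangle $R$ with $X(R)\subseteq U$. Let $K$ be the set of points of $Y$ that are not regular.

The set $K$ is closed. By compactness and subdivision,

$$X(R)\cap K=\emptyset\quad\Longrightarrow\quad\Gamma(R)=0. \tag{3.1}$$

Our first lemma is a version of Brezis' regularizing estimate for subgradient flows [4, Theorem 3.2]. Here it is derived from (3.1), without a potential.

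**Lemma 3.2 (Comparison of Speeds).** *Let $y'$ and $y$ be joined by a curve in $Y$ of length at most $r$. If its sheet avoids $K$ during $[0,t]$, where $t>0$, then*

$$\sigma(S_ty)^2\le\sigma(y')^2+r^2/t^2 .$$

The proof is in Appendix A. The next lemma says that a trajectory can turn only if there is a slower point nearby.

**Lemma 3.3 (A Slower Point).** *For every $y\in Y$ and $\lambda>0$, there are $\delta\ge0$ and $y^\flat\in Y$ such that:*

*a) $\sigma(y^\flat)^2=\sigma(y)^2-\delta^2$;*

*b) $y^\flat$ is joined to $S_\lambda y$ by a curve in $Y$ of length at most $\lambda\delta$;*

*c) $\|v_\lambda(y)-v(y)\|\le2\delta$.*

The proof, in Appendix B, interpolates between the flow and the resolvent.

### 3.2. Every point is regular

Suppose that $K\ne\emptyset$. For each $k\ge1$, the points of $K$ that are straight for time $1/k$ form a closed set. These sets cover $K$, because the flow is polygonal. By Baire's theorem, one of them contains a relative neighbourhood of some $x_*\in K$.

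The change of variables $x\mapsto(x-x_*)/\rho$, $t\mapsto t/\rho$ preserves velocities, nonexpansiveness, and regularity. Taking $\rho$ small, we may therefore assume that

$$0\in K,\qquad\text{and every point of }K\cap B_{10}\text{ is straight for time }4. \tag{3.2}$$

The next three lemmas are proved under assumption (3.2).

**Lemma 3.4 (Settling Near $K$).** *Let $x\in K\cap B_7$, $w=v(x)$, $y\in Y$, and $\|y-x\|\le r$. For $0<t\le1$, the vector $e=v(S_ty)-w$ satisfies*

$$-r^2\le\sigma(S_ty)^2-\|w\|^2\le\frac{cr^2}{t^2},\qquad \|e\|\le\frac{cr}{t},\qquad|\langle e,v(S_ty)\rangle|\le\frac{cr^2}{t^2}.$$

This is the central estimate, and it is proved in Appendix C. It prevents a trajectory from spiralling rapidly around a straight one.

For $y\in Y$, we measure the loss of speed over a time interval by

$$\Delta_y[t_1,t_2]=\big(\sigma(S_{t_1}y)^2-\sigma(S_{t_2}y)^2\big)^{1/2}.$$

**Lemma 3.5 (Speed Controls Velocity).** *There is an absolute constant $\kappa\ge1$ with the following property. Let $y,y'\in Y\cap B_1$ be joined by a curve in $Y$ of length at most $r$, and let $\lambda,h>0$. Whenever the indicated time intervals lie in $[0,1]$:*

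*a) $\|v(S_{t+\lambda}y)-v(S_ty)\|\le12\,\Delta_y[t,t+6\kappa\lambda]$;*

*b) $\|v(S_ty')-v(S_ty)\|\le c\,\big(\Delta_y[t-h,t+h]+r/h\big)$.*

The proof is in Appendix D. With these estimates we can compute the circulation across the times at which a sheet first meets $K$. This is done in Appendix E, and yields the following.

**Lemma 3.6 (Crossing $K$).** *The origin is regular.*

Lemma 3.6 contradicts (3.2), so $K=\emptyset$. The same reasoning applies to the flow $S_{t/L}$, for every $L>0$. We conclude that **on every curve along which $\sigma$ is bounded, the circulations of the sheet vanish and the inequality of Lemma 3.2 holds for all $t>0$.**

### 3.3. Part (a): Construction of the potential

We first show that all trajectories have the same limiting velocity. Any $x,y\in D$ are joined by a curve on which $\sigma$ is bounded. To obtain one, apply $J_1$ to the segment from $x-v(x)$ to $y-v(y)$, and use $\sigma(J_1z)\le\|z-J_1z\|$. Lemma 3.2 then gives $\lim_{t\to\infty}\sigma(S_ty)\le\sigma(x)$.

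Let $p_*$ be the element of least norm of the closed convex set $\overline{\operatorname{ran}A}$. Since $x$ was arbitrary, $\sigma(S_ty)\to\|p_*\|$. Every $p\in\operatorname{ran}A$ satisfies $\|p-p_*\|^2\le\|p\|^2-\|p_*\|^2$. Hence

$$v(S_ty)\to-p_*\qquad\text{for every }y\in D. \tag{3.3}$$

Let $\gamma$ be a closed curve on which $\sigma$ is bounded. The two vertical sides of its sheet cancel, so

$$\oint_\gamma\langle v,dx\rangle=\oint_{S_t\gamma}\langle v,dx\rangle=\oint_{S_t\gamma}\langle v+p_*,dx\rangle .$$

The last integral is bounded in absolute value by $\int\|v(S_t\gamma(s))+p_*\|\,\|\gamma'(s)\|\,ds$. By (3.3) and dominated convergence, this tends to zero. Therefore

$$\oint_\gamma\langle v,dx\rangle=0. \tag{3.4}$$

Now let $z$ be any closed curve in $H$. Put $\gamma=J_1z$ and $p=z-\gamma$, so that $p(s)\in A\gamma(s)$. Both are Lipschitz, and $\sigma$ is bounded on $\gamma$. Monotonicity gives

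$$\langle p(s')+v(\gamma(s)),\,\gamma(s')-\gamma(s)\rangle\ge0 .$$

Dividing by $s'-s$ and letting $s'\to s$ from either side, we get $\langle p+v(\gamma),\gamma'\rangle=0$ almost everywhere. By (3.4),

$$\oint\langle J_1z,dz\rangle=\oint\langle\gamma,dp\rangle=-\oint\langle p,d\gamma\rangle=\oint_\gamma\langle v,dx\rangle=0 .$$

Thus $J_1$ is the gradient of a function on $H$, and that function is convex because $J_1$ is monotone. By a theorem of Moreau [10, Corollary 10.c], a nonexpansive map on $H$ that is the gradient of a convex function equals $(I+\partial\Phi)^{-1}$ for some proper lower semicontinuous convex $\Phi$. Hence $A=\partial\Phi$. ∎

### 3.4. Part (b): The potentials of polygonal flows

Let $w=v(x)$. The affine function $\Phi(x)-\langle w,\cdot-x\rangle$ is a minorant of $\Phi$. It agrees with $\Phi$ exactly on the set $\{y:-w\in\partial\Phi(y)\}$, which is closed and convex.

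By uniqueness of trajectories, $x$ is straight for time $\tau$ if and only if this set contains the segment from $x$ to $x+\tau w$. That happens if and only if it contains $x+\tau w$, which is the stated equality. ∎

### 3.5. Proof of Corollary 2.5

Trajectories of a well-formed system exist from every initial state [14, Theorem 4.3], and nonexpansiveness makes them unique. They define a nonexpansive flow on $\mathbb R^n$.

As in [13], consider the sets $R_i=\{x:\mu_i\in F(x)\}$. They are closed and cover $\mathbb R^n$, so the union of their interiors $R_i^\circ$ is dense. By uniqueness, $v=\mu_i$ on $R_i^\circ$. Since the sublevel sets of $\sigma$ are closed, $D=\mathbb R^n$.

Let $\mathcal M(x)=\{\mu_i:x\in\overline{R_i^\circ}\}$. We claim that

$$-Ax=\operatorname{Conv}\mathcal M(x)\subseteq F(x).$$

The inclusion in $F(x)$ holds because each $R_i$ is closed and $F(x)$ is convex. By (F3), $\operatorname{Conv}\mathcal M(x)\subseteq-Ax$. Conversely, let $q\in-Ax$ and $\xi\in\mathbb R^n$. Choose $x_k\in\bigcup_iR_i^\circ$ with $k(x_k-x)\to\xi$. A subsequence lies in a single $R_i^\circ$. Then $\mu_i\in\mathcal M(x)$, and monotonicity gives $\langle\mu_i-q,\xi\rangle\le0$. Thus no hyperplane strictly separates $q$ from $\mathcal M(x)$, and the claim follows.

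Consequently $v$ takes finitely many values. It is right-continuous along trajectories, so the flow is polygonal. Theorem 2.4 gives $A=\partial\Phi$, with $\Phi$ finite and hence continuous.

If $R_i^\circ\neq\emptyset$, then $-\langle\mu_i,\cdot\rangle-\Phi^*(-\mu_i)$ is a minorant of $\Phi$ that agrees with $\Phi$ on $R_i^\circ$; here $\Phi^*$ is the convex conjugate. The maximum of these minorants agrees with $\Phi$ on a dense set, and therefore everywhere. ∎

## 4. Discussion

### 4.1. Our Result

Theorem 2.4 separates two roles of the finiteness assumption in [13]. Finiteness is what makes the potential polyhedral. The existence of a potential, however, follows from the shape of the individual trajectories.

Recovering a convex function from the speeds along its flow is an idea used in [3, 11]. In those works the flow is known to be conservative from the outset.

Besides Example 2.6, three planar examples show that the hypotheses cannot be relaxed in the obvious ways.

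* *Constant speed is not enough.* This is shown by a rotation.
* *Constant direction is not enough.* Let $v(x)=-\varphi(\vartheta)x$, where $\vartheta$ is the polar angle and $\varphi=2+\cos\vartheta$. Trajectories move along rays. In the polar frame, the Jacobian of $-v$ is $\begin{pmatrix}\varphi&\varphi'\\0&\varphi\end{pmatrix}$. Its symmetric part is positive definite, so the flow is nonexpansive, but the Jacobian is not symmetric.
* *Slow expansion is not enough.* For $\epsilon>0$, the shear $v(x)=(\epsilon x_2,0)$ has constant velocity along every trajectory and expands distances by at most $e^{\epsilon t}$. It is not a gradient field.

### 4.2. Open Problems

a) Is a nonexpansive flow conservative if the velocity takes only countably many values along each trajectory? Such a trajectory need not contain any segment of constant velocity, so Theorem 2.4 does not apply.

b) Which exceptional sets can be allowed in Definition 2.2? The exceptional set in Example 2.6 has dimension two. We do not know whether one of smaller dimension can destroy the conclusion.

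## Appendix A. Proof of Lemma 3.2

Parametrize the curve by $[0,1]$, with $\gamma(0)=y'$, $\gamma(1)=y$, and Lipschitz constant at most $r$. Then $W=\partial_sX$ satisfies $\|W\|\le r$. Put $h=t/2$.

By (3.1), there is a function $f$ on $[0,1]\times[0,2h]$ whose increment along each horizontal or vertical segment is the integral of $\langle V,dX\rangle$. It is Lipschitz, with $\partial_sf=\langle V,W\rangle$ and $\partial_tf=\|V\|^2$ almost everywhere. Define

$$\phi(u)=f(1,u+h)-f(0,u),\qquad0\le u\le h .$$

Rademacher's theorem holds for Lipschitz maps from $\mathbb R^2$ to a Hilbert space. Hence, for almost every $u$, both $f$ and $X$ are differentiable, with the stated partial derivatives, at almost every point of the segment $s\mapsto(s,u+hs)$. For such $u$, integration along this segment gives

$$\phi(u)=\int_0^1\langle V,W+hV\rangle\,ds=\frac1{4h}\int_0^1\big(\|W+2hV\|^2-\|W\|^2\big)\,ds .$$

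The vector $W+2hV$ is the derivative of $X$ in the direction $(1,2h)$. Translating the argument of $X$ forward in time composes $X$ with a nonexpansive map. Therefore $\int_0^1\|W+2hV\|^2ds$ is nonincreasing in $u$.

Since $0\le\|W\|^2\le r^2$, we get $\phi(u_2)-\phi(u_1)\le r^2/(4h)$ for almost all $u_1<u_2$. By continuity, this also holds for $u_1=0$ and $u_2=h$. On the other hand, (F2) gives

$$\phi(h)-\phi(0)=\int_h^{2h}\sigma(S_uy)^2du-\int_0^h\sigma(S_uy')^2du\ \ge\ h\big(\sigma(S_ty)^2-\sigma(y')^2\big).$$

The lemma follows. ∎

## Appendix B. Proof of Lemma 3.3

For $z\in D$ and $\mu>0$, let $A_\mu z=(z-J_\mu z)/\mu$, which belongs to $AJ_\mu z$. Monotonicity between $z$ and $J_\mu z$ gives $\langle v(z)+A_\mu z,A_\mu z\rangle\le0$. Hence

$$\|v(z)+A_\mu z\|^2\le\sigma(z)^2-\|A_\mu z\|^2\le\sigma(z)^2-\sigma(J_\mu z)^2. \tag{B.1}$$

In particular, resolvents do not increase the speed.

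Let $J_0$ be the identity, and consider

$$\gamma(\mu)=J_\mu S_{\lambda-\mu}y\in Y,\qquad0\le\mu\le\lambda .$$

Let $0\le\nu<\mu$ and $z=S_{\lambda-\mu}y$. Then $\gamma(\mu)=J_\nu\big(z-(\mu-\nu)A_\mu z\big)$ and $\gamma(\nu)=J_\nu S_{\mu-\nu}z$. Therefore

$$\frac{\|\gamma(\mu)-\gamma(\nu)\|}{\mu-\nu}\le\|v_{\mu-\nu}(z)+A_\mu z\|\le2, \tag{B.2}$$

so $\gamma$ is Lipschitz.

The lower semicontinuous function $\sigma$ attains its minimum over this curve at some point $y^\flat$. Define $\delta\ge0$ by (a). Letting $\nu\uparrow\mu$ in (B.2) and using (B.1), we obtain $\|\gamma'\|\le\delta$ almost everywhere. Since $\gamma(0)=S_\lambda y$, this proves (b).

It also gives $\|v_\lambda(y)+A_\lambda y\|=\|\gamma(0)-\gamma(\lambda)\|/\lambda\le\delta$. By (B.1), $\|v(y)+A_\lambda y\|\le\delta$ as well, and (c) follows. ∎

## Appendix C. Proof of Lemma 3.4

We may assume $r>0$. Write $y(t)=S_ty$ and $e(t)=v(y(t))-w$.

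**Step 1: Comparison with a straight trajectory.** Let $0\le t\le1$ and $-t\le h\le1$. Apply (2.1) to $y(t)$ and $x+(t+h)w$. Since $\|y(t)-x-tw\|\le r$, we get $h\langle e(t),w\rangle\ge-r\|e(t)\|$. The choices $h=1$ and $h=-t$ give

$$\langle e(t),w\rangle\ge-r\|e(t)\|,\qquad t\,\langle e(t),w\rangle\le r\|e(t)\|. \tag{C.1}$$

Consequently,

$$\sigma(y(t))^2-\|w\|^2\ge\|e(t)\|^2-2r\|e(t)\|\ge-r^2. \tag{C.2}$$

The only property of $x$ used in this step is that it is straight for time 3.

**Step 2: Reduction to a claim.** Put $m=256$ and $\epsilon=(256m)^{-2}$.

**Claim.** *Let $0<a\le1$, $t_0\ge0$, and $t_1=t_0+100r/a\le1$. If $\sigma(y(t_0))^2\le\|w\|^2+a^2$, then $\sigma(y(t_1))^2\le\|w\|^2+(1-\epsilon)a^2$.*

Assume the Claim. Let $q=\sqrt{1-\epsilon}$ and $T_j=100r\sum_{0\le i<j}q^{-i}$. Since $\sigma(y)\le1$, induction gives $\sigma(y(T_j))^2\le\|w\|^2+q^{2j}$ whenever $T_j\le1$.

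Given $t\in(0,1]$, choose $j$ with $T_j\le t<T_{j+1}$. Then $t\le100rq^{-j}/(1-q)$, so $\sigma(y(t))^2-\|w\|^2\le cr^2/t^2$. Next, (C.2) gives $\|e(t)\|\le cr/t$, and (C.1) gives $|\langle e(t),w\rangle|\le cr^2/t^2$. Since $\langle e,v(y(t))\rangle=\|e\|^2+\langle e,w\rangle$, these bounds prove the lemma.

**Step 3: Consequences of a failure of the Claim.** Suppose that the Claim fails, and note that $r\le a/100$. Then $\sigma(y(t))^2$ decreases by less than $\epsilon a^2$ over $[t_0,t_1]$. For $t\in[t_0+r/a,t_1]$, (C.1) gives $(1-\epsilon)a^2<\|e(t)\|^2+2a\|e(t)\|$. Hence

$$\|e(t)\|>a/4\qquad\text{for }t\in[t_0+r/a,\,t_1]. \tag{C.3}$$

Let $Z$ be the closed set of points of $Y$ that are straight for time 1. It contains $K\cap B_{10}$, and it contains $x+tw$ for $0\le t\le1$. If $z\in Z$ and $\|z-y(t)\|\le r$ for some $t\le1$, nonexpansiveness over one unit of time gives

$$\|v(z)-w\|\le2\|z-x-tw\|\le4r\le a/16. \tag{C.4}$$

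We will prove the following halving property.

> **(H)** Let $0<\rho\le r$, $t\ge t_0+r/a$, and $t+33\rho/a\le t_1$. If $y(t)$ is within distance $\rho$ of a point $z\in Z$, then at some time in $[t,t+33\rho/a]$ the trajectory is within distance $\rho/2$ of a point of $Z$.

Granting (H), apply it repeatedly, starting with $t=t_0+r/a$, $\rho=r$, and $z=x+tw$. The resulting times are nondecreasing and converge to a limit $t_\infty\le t_0+67r/a$, with $y(t_\infty)\in Z$. Taking $z=y(t_\infty)$ in (C.4) contradicts (C.3). It thus remains to prove (H).

**Step 4: Proof of (H).** Suppose that (H) fails, and put $h=\rho/(8a)\le1/800$. Let $u\in[t,t+mh]$ and $\lambda\in\{h,2h\}$, so that $u+3\lambda\le t+33\rho/a$. Apply Lemma 3.3 to $y(u)$ and $\lambda$, obtaining $\delta$ and $y^\flat$.

The point $y^\flat$ is within distance $\lambda\delta+r$ of $x+(u+\lambda)w$, which is straight for time 3. Applying (C.2) to this pair at time zero gives $\sigma(y^\flat)^2\ge\|w\|^2-(\lambda\delta+r)^2$. Thus $\delta^2\le a^2+(\lambda\delta+r)^2$. It follows that $\delta\le a+\lambda\delta+r$, and so $\delta\le2a$.

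The curve from $y^\flat$ to $y(u+\lambda)$ therefore has length at most $\lambda\delta\le\rho/2$. During $[0,2\lambda]$, its sheet stays within distance $\rho/2$ of the trajectory of $y(u+\lambda)$. The sheet lies in $B_{10}$, and it avoids $Z$ because (H) fails. Hence it avoids $K$, and Lemma 3.2 yields

$$\sigma(y(u+3\lambda))^2\le\sigma(y(u))^2-\delta^2+\delta^2/4 .$$

So $\delta^2\le\frac43\epsilon a^2$, and Lemma 3.3(c) gives

$$\|v_\lambda(y(u))-v(y(u))\|\le4\sqrt\epsilon\,a .$$

Now use the identity

$$v_h(y(u+h))-v_h(y(u))=2\big(v_{2h}(y(u))-v_h(y(u))\big). \tag{C.5}$$

Its right side has norm at most $16\sqrt\epsilon\,a$. Therefore each of the vectors $v_h(y(t+jh))$, $0\le j<m$, is within $16m\sqrt\epsilon\,a=a/16$ of $v(y(t))$. The same is true of their average, $v_{mh}(y(t))$.

Since $mh\le1$ and $z\in Z$, we also have

$$\|v_{mh}(y(t))-v(z)\|\le\frac{2\rho}{mh}=\frac a{16}.$$

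Together with (C.4), these bounds give $\|e(t)\|\le3a/16$, contradicting (C.3). This proves (H), the Claim, and the lemma. ∎

## Appendix D. Proof of Lemma 3.5

We first extend Lemma 3.2 to sheets that may meet $K$. We claim that, for an absolute constant $\kappa\ge1$,

$$\sigma(S_tz)^2\le\sigma(z')^2+\kappa^2r^2/t^2,\qquad0<t\le1, \tag{D.1}$$

whenever $z\in Y\cap B_5$ is joined to $z'$ by a curve in $Y$ of length at most $r$.

This is trivial if $r\ge1$. It follows from Lemma 3.2 and (F2) if the sheet avoids $K$ during $[0,t/2]$. In the remaining case, the sheet passes through some $x\in K\cap B_7$ at a time $u\le t/2$. Both $S_uz$ and $S_uz'$ are within distance $r$ of $x$. The two sides of the first estimate in Lemma 3.4 then give

$$\sigma(S_tz)^2\le\sigma(x)^2+cr^2/t^2\le\sigma(z')^2+r^2+cr^2/t^2 .$$

This proves (D.1).

Next, let $z\in Y\cap B_4$ and $0<3\kappa\lambda\le1$. Take $\delta$ and $z^\flat$ from Lemma 3.3, and apply (D.1) to $S_\lambda z$ and $z^\flat$, with $t=2\kappa\lambda$. We obtain $\sigma(S_{3\kappa\lambda}z)^2\le\sigma(z)^2-\frac34\delta^2$. By Lemma 3.3(c),

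$$\|v_\lambda(z)-v(z)\|\le3\,\Delta_z[0,3\kappa\lambda]. \tag{D.2}$$

For Part (a), write $v_\lambda(S_{t+\lambda}y)=2v_{2\lambda}(S_ty)-v_\lambda(S_ty)$, as in (C.5). Applying (D.2) to the three difference quotients gives the constant $3+6+3=12$.

For Part (b), two applications of (D.1) give

$$\sigma(S_ty')^2\le\sigma(S_{t-h}y)^2+\frac{\kappa^2r^2}{h^2},\qquad\sigma(S_{t+h}y)^2\le\sigma(S_{t+h/2}y')^2+\frac{4\kappa^2r^2}{h^2}.$$

Hence $\Delta_{y'}[t,t+h/2]^2\le\Delta_y[t-h,t+h]^2+5\kappa^2r^2/h^2$. Apply (D.2) to $S_ty$ and $S_ty'$, with $\lambda=h/(6\kappa)$. Since $\|v_\lambda(S_ty)-v_\lambda(S_ty')\|\le2r/\lambda$, Part (b) follows. ∎

## Appendix E. Proof of Lemma 3.6

Let $\gamma:[0,\ell]\to Y\cap B_1$ be a 1-Lipschitz curve, with sheet $X$. It suffices to show that $\Gamma$ vanishes on all rectangles in $[0,\ell]\times[0,1)$. Indeed, any rectangle that a sheet maps into $B_1$ can be cut into rectangles of height less than 1. Each of these belongs to the sheet generated by its bottom side, which we may reparametrize linearly.

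Define the first hitting time

$$\theta(s)=\min\{t\in[0,1]:X(s,t)\in K\},$$

with $\theta(s)=\infty$ if there is no such $t$. Since $K$ is closed, $\theta$ is lower semicontinuous. Fix $0<\alpha<\beta<1$ such that $\{\theta=\alpha\}$ and $\{\theta=\beta\}$ have measure zero; this excludes only countably many values. Let

$$g(s)=\Gamma\big([0,s]\times[\alpha,\beta]\big).$$

We will show that $g$ is Lipschitz and that $g'=0$ almost everywhere. Then $g\equiv0$, and the lemma follows from the additivity and right-continuity of $\Gamma$.

**Step 1: The function $g$ is Lipschitz.** Let $I\subseteq[0,\ell]$ be a closed interval of length $r>0$, and let $t_I=\min_I\theta$. By (3.1), for $t_2\le 1$,

$$\Gamma(I\times[t_1,t_2])=0\qquad\text{if }t_2<t_I. \tag{E.1}$$

If $t_I$ is finite, choose $x_I\in K\cap X(I\times\{t_I\})$ and put $w=v(x_I)$. Note that $x_I\in B_2$. For $s\in I$ and $t_I<t\le1$, Lemma 3.4 gives

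$$\|V(s,t)-w\|\le\frac{cr}{t-t_I},\qquad|\langle V(s,t)-w,V(s,t)\rangle|\le\frac{cr^2}{(t-t_I)^2}. \tag{E.2}$$

Integrate the first bound over the horizontal sides of a rectangle and the second over its vertical sides. For every $M>0$, this yields

$$|\Gamma(I\times[t_1,t_2])|\le cr/M\qquad\text{if }t_I+Mr\le t_1\le t_2\le1. \tag{E.3}$$

Also, $|\Gamma(R)|$ never exceeds the perimeter of $R$. Cutting $I\times[\alpha,\beta]$ at those of the times $t_I\pm r$ that lie in $[\alpha,\beta]$, we get $|\Gamma(I\times[\alpha,\beta])|\le cr$.

**Step 2: Reduction to small rectangles.** If $\theta(s_0)>\beta$, then $g$ is constant near $s_0$, by (E.1) and lower semicontinuity. If $\theta(s_0)<\alpha$, then (E.3) with $M=(\alpha-\theta(s_0))/r$ gives $g(s)-g(s_0)=O(|s-s_0|^2)$. In both cases $g'(s_0)=0$.

For $s$ in the remaining set $\{\alpha<\theta<\beta\}$ and $0<\eta<\alpha$, define

$$\omega(s,\eta)=\lim_{t\uparrow\theta(s)}\Delta_{\gamma(s)}[\theta(s)-\eta,\,t].$$

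This function is measurable in $s$. It decreases to zero as $\eta\downarrow0$, because the speed is monotone. By the theorems of Lusin and Egorov, the remaining set is covered, up to a null set, by countably many subsets $E$ such that $\theta|_E$ is continuous and $\omega(\cdot,\eta)\to0$ uniformly on $E$.

Each $E$ has at most countably many isolated points. It therefore suffices to show that $g'(s_0)=0$ when $s_0\in E$ is not isolated in $E$ and $g'(s_0)$ exists.

Take $s_n\in E\setminus\{s_0\}$ with $s_n\to s_0$. Let $I_n$ be the interval between $s_0$ and $s_n$, let $r=r_n$ be its length, and put

$$t_n=t_{I_n},\qquad t_n^+=\max\{\theta(s_0),\theta(s_n)\}.$$

Both times converge to $\theta(s_0)$: the first by lower semicontinuity, and the second by continuity on $E$. Passing to a subsequence, we may assume that $(t_n^+-t_n)/r$ either tends to infinity or is bounded. From now on, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with all other parameters fixed.

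Fix $M>0$ and let $Q_n=I_n\times[t_n-Mr,\,t_n+Mr]$. By (E.1) and (E.3), for large $n$,

$$|g(s_n)-g(s_0)|\le|\Gamma(Q_n)|+cr/M .$$

It is thus enough to prove, for every large $M$, that

$$|\Gamma(Q_n)|\le cr/M+o(r). \tag{E.4}$$

We will use the following observation.

> **(O)** Fix $b>0$ and let $\bar s_n\in\{s_0,s_n\}$. Consider time intervals of length $O(r)$ that shrink to $\theta(s_0)$ and end no later than $\theta(\bar s_n)-br$. The oscillation of $V(\bar s_n,\cdot)$ on these intervals tends to zero.

To see this, link any two times of such an interval by a bounded number of steps of length at most $br/(12\kappa)$. By Lemma 3.5(a), each step changes the velocity by at most $12\,\omega(\bar s_n,\eta_n)$, for some $\eta_n\to0$. This tends to zero by the uniformity on $E$.

**Step 3: The case $(t_n^+-t_n)/r\to\infty$.** Choose $\bar s_n\in\{s_0,s_n\}$ with $\theta(\bar s_n)=t_n^+$, and let $h=(t_n^+-t_n)/2$. For large $n$ and $(s,t)\in Q_n$, we have $[t-h,t+h]\subseteq[t_n^+-4h,\,t_n^+)$. Lemma 3.5(b) gives

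$$\|V(s,t)-V(\bar s_n,t)\|\le c\big(\omega(\bar s_n,4h)+r/h\big)=o(1).$$

Together with (O), this shows that $V$ has oscillation $o(1)$ on $Q_n$. Subtracting a constant vector from $V$, we obtain $\Gamma(Q_n)=o(r)$.

**Step 4: The case $t_n^+-t_n\le M_0r$.** Let $M>M_0+1$. Define the following quantities, which may depend on $n$:

$$w=v(x_{I_n}),\qquad\zeta=V(s_0,t_n-Mr),\qquad z_i=X(s_i,\theta(s_i))\quad(i=0,n).$$

The points $z_0$ and $z_n$ lie in $K\cap B_2$ and are within distance $(1+M_0)r$ of $x_{I_n}$. All three points are straight for time 4, so $v(z_i)=w+O(r)$. By (O), for each fixed $b\in(0,1)$,

$$V(s_i,t)=V(s_i,t_n-Mr)+o(1)\quad\text{uniformly for }t\in[t_n-Mr,\ \theta(s_i)-br]. \tag{E.5}$$

Lemma 3.5(b), with $y=\gamma(s_0)$ and $h=Mr/2$, gives

$$\|V(s,t_n-Mr)-V(s_0,t_n-Mr)\|\le c/M+o(1)\quad\text{uniformly for }s\in I_n. \tag{E.6}$$

Both (E.5) and (E.6) remain valid with any fixed $M'>M$ in place of $M$. Combining those versions gives $\|V(s_n,t_n-Mr)-\zeta\|\le c/M'+o(1)$. Since $M'$ is arbitrary, the right side of (E.5) is $\zeta+o(1)$ for both values of $i$.

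We now evaluate $\Gamma(Q_n)=\oint\langle V-w,dX\rangle$ in three parts.

* The top side contributes at most $cr/M$ in absolute value, by (E.2).
* The parts of the vertical sides above the times $\theta(s_i)$ contribute $O(r^2)$, because $V=v(z_i)$ there.
* The rest of $\partial Q_n$ is a path whose image joins $z_0$ to $z_n$. Along it, $\int\|V-\zeta\|\,\|dX\|\le cr/M+4br+o(r)$, by (E.5) and (E.6).

Since $b$ is arbitrary,

$$|\Gamma(Q_n)|\le|\langle\zeta-w,\,z_n-z_0\rangle|+cr/M+o(r).$$

Finally, apply (2.1) to $X(s_n,\theta(s_n)-br)$ and $z_0$. Their velocities are $\zeta+o(1)$ and $w+o(1)$, the first point is within distance $br$ of $z_n$, and $\|z_n-z_0\|=O(r)$. Hence

$$\langle\zeta-w,\,z_n-z_0\rangle\le2br+o(r).$$

Exchanging $s_0$ and $s_n$ gives the same bound for $\langle\zeta-w,\,z_0-z_n\rangle$. Since $b$ is arbitrary, this inner product is $o(r)$. This proves (E.4), and with it the lemma. ∎
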